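# How Much Can a Linear Red Team Miss? The Smallest MMSE Compatible with Given Class Means and Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a binary sensitive feature $S$ can be inferred from a release $X+\sigma Z$, with $Z$ standard Gaussian, when only the class means and the class covariances $\Sigma_0,\Sigma_1$ of $X$ are known. The answer is governed by $\Psi_s=\operatorname{tr}\psi(\Sigma_s/\sigma^2)$, where $\psi(t)=t/(2\log(e+1/t))$. Suppose that $\sigma^2$ is large compared with each eigenvalue. Then, uniformly in the dimension, the smallest possible minimum mean-squared error (MMSE) is asymptotically that of an experiment which discloses $S$ for a fraction $\min\{1,\Psi_s\}$ of class $s$ and otherwise shows only the noisy class mean. For every spectrum and noise level, the same sums give the worst-case order of the approximation error of logistic models, given the prior and a bound on the mean separation. For whitened features in $\mathbb R^d$, the critical noise variance is $d/(2\log d)$. At that level, $S$ can be almost perfectly recoverable although it appears independent of the release to every logistic model and every network with $o(d)$ first-layer units. We also find the critical variance under higher-moment constraints.

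## I. Introduction

A lower bound on the MMSE of a sensitive feature $S$ given a noisy release $X^\sigma=X+\sigma Z$ is a guarantee against every adversary. Welfert, Stromberg, Diaz and Sankar [1] obtain such bounds from a red team that fits a model to samples of $(X^\sigma,S)$. Their guarantee is the training error, minus a sampling term, minus the approximation error $\epsilon_A$ of the model class. For logistic models and Gaussian classes, they bound $\epsilon_A$ in terms of the class means and covariances, and show that it vanishes when the covariances agree. Their experiments suggest that such a linear red team is often adequate once the noise is large.

Suppose that a hospital wants to use this method on learned embeddings of patient records. It may have good control of the class means and covariances, but it has no reason to believe that the embeddings are Gaussian. This leads to our question: *if we keep the parameters of the Gaussian model and drop Gaussianity, how much leakage can the linear red team miss?*

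Our main result is an asymptotically exact answer. Let $p_s=\mathbb P(S=s)$, and let $\Delta$ be the distance between the class means in units of $\sigma$. Let $F_\Delta(a_0,a_1)$ be the MMSE for two unit-variance Gaussians at distance $\Delta$ that carry masses $a_0$ and $a_1$. As $\max_s\|\Sigma_s\|_{\rm op}/\sigma^2\to0$, the best logistic model has error $F_\Delta(p_0,p_1)+o(1)$ for every law with the given parameters. In contrast, the infimum over those laws satisfies

$$
\inf \mathrm{MMSE}(S|X^\sigma)=F_\Delta\big(p_0(1-\Psi_0)_+,\;p_1(1-\Psi_1)_+\big)+o(1), \tag{1}
$$

where

$$
\Psi_s=\sum_{i=1}^d\psi(\lambda_{s,i}),\qquad \psi(t)=\frac{t}{2\log(e+1/t)},\qquad\psi(0)=0, \tag{2}
$$

and the $\lambda_{s,i}$ are the eigenvalues of $\Sigma_s/\sigma^2$. The error term is uniform in the dimension, the prior, the means and the spectra. Our contributions are the following.

1. We show that the noisy law of each class contains, up to a small error, a pure Gaussian component of mass $(1-\Psi_s)_+$ (Proposition 1). This gives the lower bound in (1) (Theorem 1).
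2. We match this bound for all means and covariances, commuting or not (Theorem 2).
3. We find the order of the worst-case $\epsilon_A$ without assuming that the eigenvalues are small. For fixed parameters it decays as $1/(\sigma^2\log\sigma)$, and we identify the constant (Theorem 3).
4. We locate the critical noise variance in three settings. It is $d/(2\log d)$ for whitened features and $\frac12\log\log d$ for the spectrum $1/i$ (Corollaries 1 and 2). It is $d/(m\log d)$ for whitened features whose $m$th moments are at most Gaussian, for even $m\ge4$ (Theorem 4).

Short arguments appear in the text. Longer ones are sketched there and given in full in the Appendix.

### A. Related Work

The closest work is [1]. Its bounds on $\epsilon_A$ require either the true log-likelihood ratio or a specific model. Its predecessor [2] controls the approximation error of neural networks through Barron constants. Wang et al. [3] bound the MMSE under a different kind of partial knowledge, namely correlations between the target and functions known to be hard to estimate.

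The best previous bounds we know of that use only covariances go through relative entropy or Gaussian channel capacity. PAC privacy [4], for example, calibrates noise in this way. Such bounds charge a constant times $\lambda_{s,i}$ for each small eigenvalue, as in (4) below. We reduce this charge by the unbounded factor $\log(1/\lambda_{s,i})$ and prove that the result is optimal. Recent spectral bounds [5] and sharp transitions [6] concern the reconstruction of a whole record.

Chen and Niles-Weed [7] give large-noise asymptotics of divergences between smoothed measures. They treat fixed measures under tail assumptions stronger than finite variance. Minimax classification [8] also prescribes class means and covariances, but studies the largest error of a classifier, whereas a privacy guarantee needs the smallest. Theorem 4 is related to Bazzi's result [9] that distributions with limited independence nearly cover the Hamming cube, which is tight up to a constant factor.

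Our proofs borrow several ideas. Truncating a likelihood ratio is standard in channel resolvability [10], and a separate threshold at each scale is familiar from the generalized random energy model [11]. The Poincaré inequality was applied to Gaussian channel outputs in [12]. Our extremal laws combine orthogonal signaling [13] with rare, strong inputs, as in flash signaling [14].

### B. Outline

Section II defines the problem. Section III determines the smallest MMSE, and Section IV treats the approximation error. Section V works out three families of examples, and Section VI concludes.

## II. Problem Setup

Let $S\sim\mathrm{Ber}(p)$ with $0<p<1$, so that $p_1=p$ and $p_0=1-p$. Let $X\in\mathbb R^d$ and $X^\sigma=X+\sigma Z$, where $Z\sim\mathcal N(0,I)$ is independent of $(X,S)$. Write $\eta(y)=\mathbb E[S|X^\sigma=y]$.

The linear hypothesis class $\mathcal H$ consists of the functions $y\mapsto\mathrm{sig}(\langle a,y\rangle+b)$, where $\mathrm{sig}(t)=1/(1+e^{-t})$. Following [1], define

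$$
\mathrm{MMSE}^{\mathcal H}=\inf_{h\in\mathcal H}\mathbb E(S-h(X^\sigma))^2,\qquad
\epsilon_A=\mathrm{MMSE}^{\mathcal H}-\mathrm{MMSE}(S|X^\sigma)=\inf_{h\in\mathcal H}\|\eta-h\|_2^2 .
$$

Let $\mathcal P$ be the set of all laws of $(X,S)$ with prior $p$ and

$$
\mathbb E[X|S=s]=\mu_s,\qquad \mathrm{Cov}(X|S=s)=\Sigma_s,\qquad s\in\{0,1\}.
$$

Put $\Delta=\|\mu_1-\mu_0\|/\sigma$. Let $\lambda>0$ be an upper bound on all the $\lambda_{s,i}$. When $\lambda\le\lambda_*:=e^{-10}$, we write $L=\log(1/\lambda)$.

For $a_0,a_1\ge0$, the Gaussian benchmark is

$$
F_\Delta(a_0,a_1)=\inf_{h:\mathbb R^d\to[0,1]}\sum_s a_s\,\mathbb E\big(s-h(\mu_s+\sigma Z)\big)^2
=\int_{\mathbb R}\frac{a_0a_1\varphi(t)\varphi(t-\Delta)}{a_0\varphi(t)+a_1\varphi(t-\Delta)}\,dt, \tag{3}
$$

with $F_\Delta(0,0)=0$. The first expression shows that $F_\Delta$ is homogeneous of degree one, and that it is nondecreasing and 1-Lipschitz in each argument.

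For comparison, we record what relative entropy gives. Let $h\in\mathcal H$ be the posterior mean in the model $X=\mu_S$. Pinsker's inequality, the chain rule and convexity yield

$$
\epsilon_A\le\|\eta-h\|_2^2\le\frac12\sum_sp_sD\big(P_{X^\sigma|S=s}\,\|\,\mathcal N(\mu_s,\sigma^2I)\big)\le\frac{p_0\operatorname{tr}\Sigma_0+p_1\operatorname{tr}\Sigma_1}{4\sigma^2}. \tag{4}
$$

**Remark 1.** Relaxing the covariance constraints to $\mathrm{Cov}(X|S=s)\preceq\Sigma_s$ changes neither $\inf_{\mathcal P}\mathrm{MMSE}$ nor $\sup_{\mathcal P}\epsilon_A$. To see this, let $D_s=\Sigma_s-\mathrm{Cov}(X|S=s)$. With probability $\xi$, add to $X$ an independent $\mathcal N(0,D_s/\xi)$ vector when $S=s$. The new law is in $\mathcal P$, and the risk of each $[0,1]$-valued predictor changes by at most $\xi$. Now let $\xi\to0$.

**Notation.** Logarithms are natural, $\varphi$ is the standard Gaussian density in the relevant dimension, and $\zeta$ is a scalar standard Gaussian. For functions, $\|h\|_2^2=\mathbb Eh(X^\sigma)^2$. The letter $C$ denotes universal constants that may change from line to line. In proofs we divide $X$ by $\sigma$, keep the names $\mu_s,\Sigma_s$ for the rescaled parameters, and write $Y=X+Z$.

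## III. General Lower Bounds

A noisy class can be far from Gaussian even when its variance is small in every direction. The next result limits how much of its mass can be responsible.

**Proposition 1 (Gaussian component).** *Let $W$ be a centered random vector, independent of $Z$, whose covariance has eigenvalues $\lambda_i\le\lambda\le\lambda_*$. Put $\Psi=\sum_i\psi(\lambda_i)$. There is a positive function $K$ such that the density of $W+Z$ is at least $K\varphi$, and*

$$
\mathbb EK(Z)\ge1-\Big(1+C\frac{\log L}{L}\Big)\Psi,\qquad \operatorname{Var}K(Z)\le\frac{C\Psi}{L^2}. \tag{5}
$$

*Proof sketch.* Group the coordinates into blocks with variances near $e^{-j}$, and reveal the blocks in decreasing order of variance. After block $j$, cap the accumulated likelihood ratio at $e^j/j^3$. A maximal inequality shows that the caps remove mass at most about $\sum_i\lambda_i/(2\log(1/\lambda_i))$. The Poincaré inequality, applied one block at a time, shows that the averaged capped ratio is nearly constant. See Appendix A.

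**Theorem 1.** *If $\lambda\le\lambda_*$, then every law in $\mathcal P$ satisfies*

$$
\mathrm{MMSE}(S|X^\sigma)\ge F_\Delta\big(p_0(1-\Psi_0)_+,\,p_1(1-\Psi_1)_+\big)-C\frac{\log L}{L}.
$$

*Proof.* Apply Proposition 1 to the law of $X-\mu_s$ given $S=s$. This gives a function $K_s$ with mean $a_s$ and variance $v_s$. For every $h:\mathbb R^d\to[0,1]$,

$$
\begin{aligned}
\mathbb E[(s-h(Y))^2|S=s]&\ge\mathbb E\big[K_s(Z)(s-h(\mu_s+Z))^2\big]\\
&\ge a_s\,\mathbb E(s-h(\mu_s+Z))^2-\sqrt{v_s}.
\end{aligned} \tag{6}
$$

If $\Psi_s<1$, then (5) shows that the left side is at least

$$
(1-\Psi_s)_+\,\mathbb E(s-h(\mu_s+Z))^2-C\frac{\log L}{L} .
$$

If $\Psi_s\ge1$, the same bound is trivial. Multiply by $p_s$, sum over $s$, and use (3). ∎

The next theorem shows that this bound is asymptotically attained for every choice of parameters.

**Theorem 2.** *If $\lambda\le\lambda_*$, then*

$$
\Big|\inf_{\mathcal P}\mathrm{MMSE}(S|X^\sigma)-F_\Delta\big(p_0(1-\Psi_0)_+,\,p_1(1-\Psi_1)_+\big)\Big|\le CL^{-1/5}.
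$$

*Proof sketch.* Along the $i$th eigenvector of $\Sigma_s$, place an atom at distance slightly more than $\sqrt{2\log(1/\lambda_{s,i})}$ from $\mu_s$. The covariance constraint allows this atom to have mass nearly $\psi(\lambda_{s,i})$, and it is just far enough out to be identified through the noise. Any remaining mass sits at $\mu_s$. A random offset of the distances keeps the atoms of one class from being confused with the other class. See Appendix B.

**Remark 2.** The two proofs use only that the loss lies in $[0,1]$ and vanishes at the correct answer. They therefore also determine the smallest probability of error, with (3) replaced by $\int\min\{a_0\varphi(t),a_1\varphi(t-\Delta)\}\,dt$. Gaussian noise with a general covariance $\Gamma\succ0$ is covered by applying the results to $\Gamma^{-1/2}X$.

## IV. Approximation Error for Linear Hypothesis Class

We first identify what the red team sees. To leading order, it does not depend on which law in $\mathcal P$ generated the data.

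**Proposition 2.** *The following hold for every law in $\mathcal P$.*

(i) $|\mathrm{MMSE}^{\mathcal H}-F_\Delta(p_0,p_1)|\le\lambda/4$.

(ii) *Let $\mathcal H'\supseteq\mathcal H$ be a class of $[0,1]$-valued functions, each of which depends on its input through at most $k$ linear forms. If $\lambda\le\lambda_*$, then*

$$
|\mathrm{MMSE}^{\mathcal H'}-F_\Delta(p_0,p_1)|\le(k+1)\psi(\lambda)+C\frac{\log L}{L}.
$$

*Proof.* (i) For $h\in\mathcal H$, write $(s-h(\mu_s+y))^2=q(\langle u,y\rangle)$, with $\|u\|=1$ and $0\le q\le1$. The function $Q(t)=\mathbb Eq(t+\zeta)$ satisfies

$$
|Q''(t)|=\big|\mathbb E\big[(\zeta^2-1)(q(t+\zeta)-\tfrac12)\big]\big|\le\tfrac12\mathbb E|\zeta^2-1|=2\varphi(1)<\tfrac12 .
$$

Given $S=s$, the variable $\langle u,X-\mu_s\rangle$ has mean zero and variance at most $\lambda$. By Taylor's theorem, replacing $X$ by $\mu_S$ changes the risk of $h$ by at most $\lambda/4$. When $X=\mu_S$, the optimal predictor belongs to $\mathcal H$ and has risk $F_\Delta(p_0,p_1)$.

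(ii) The upper bound follows from (i). Each $h\in\mathcal H'$ factors through the orthogonal projection onto a subspace that contains $\mu_1-\mu_0$ and has dimension at most $k+1$. The projected problem has the same $\Delta$, and its spectral sums are at most $(k+1)\psi(\lambda)$. Theorem 1 for that problem gives the lower bound. ∎

Theorem 2 and Proposition 2(i) together give

$$
\sup_{\mathcal P}\epsilon_A=F_\Delta(p_0,p_1)-F_\Delta\big(p_0(1-\Psi_0)_+,\,p_1(1-\Psi_1)_+\big)+O(L^{-1/5}). \tag{7}
$$

The error in (7) is additive, so the formula says little when both $\Psi_s$ are very small. The following bounds are multiplicative, and they also allow large eigenvalues.

**Theorem 3.**

(i) *For all parameters, every law in $\mathcal P$ satisfies $\epsilon_A\le C(p_0\Psi_0+p_1\Psi_1)$. If $\lambda\le\lambda_*$, then*

$$
\epsilon_A\le\Big(1+C\frac{\log L}{L}\Big)(p_0\Psi_0+p_1\Psi_1).
$$

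(ii) *For every $p$ and $D<\infty$ there is $c=c(p,D)>0$ such that, for all parameters with $\Delta\le D$,*

$$
\sup_{\mathcal P}\epsilon_A\ge c\min\{1,\Psi_0+\Psi_1\}.
$$

(iii) *For fixed $d,p,\mu_0,\mu_1,\Sigma_0,\Sigma_1$,*

$$
\lim_{\sigma\to\infty}(\sigma^2\log\sigma)\,\sup_{\mathcal P}\epsilon_A=\frac{p_0p_1}{4}\big(p_1\operatorname{tr}\Sigma_0+p_0\operatorname{tr}\Sigma_1\big).
$$

*Proof sketch.* For the upper bounds, use the logistic model that is optimal for the two Gaussian components from Proposition 1. Its excess risk is at most the discarded mass plus a Hellinger term of smaller order. For the lower bounds, place distant atoms symmetrically about a class mean. A logistic model cannot fit both these atoms and the mass at the center. See Appendix C.

**Remark 3.** Substituting part (i) into [1, Theorem 1 and Proposition 1] gives a finite-sample MMSE bound that needs no knowledge of the likelihood ratio. The rate in (iii) is slower than the $\sigma^{-4}$ rate for the Gaussian classes of [1, Corollary 1]. It is faster than the $\sigma^{-2}$ order of (4) and of the binary symmetric channel bound in [1, Theorem 3]. No law with finite variance attains that order.

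### A. Limitations of the Bounds

The error terms decay as powers of $1/\log(1/\lambda)$, and we have not optimized the constants. When some eigenvalue is comparable to $\sigma^2$, we determine the worst-case $\epsilon_A$ only up to a constant factor. The extremal laws depend on $\sigma$. Finally, an upper bound on the population covariances is an assumption. By the construction in Remark 1, it cannot be verified from finitely many samples without further information, such as a bound on $\|X\|$.

## V. Illustration of Results

In this section, $p$, $\Delta$ and $\tau>0$ are fixed and $d\to\infty$. We write $F=F_\Delta(p_0,p_1)$. Every example has $\Sigma_0=\Sigma_1$, so Gaussian classes with the same parameters would have $\epsilon_A=0$ by [1, Proposition 4].

**Whitened features.**

**Corollary 1.** *Let $\Sigma_0=\Sigma_1=I$ and $\sigma^2=d/(2\tau\log d)$. Then*

$$
\inf_{\mathcal P}\mathrm{MMSE}(S|X^\sigma)\to(1-\tau)_+F .
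$$

*For every class $\mathcal H'$ as in Proposition 2(ii) with $k=o(d)$, we have $\mathrm{MMSE}^{\mathcal H'}\to F$ uniformly over $\mathcal P$.*

*Proof.* Here $\lambda=\sigma^{-2}\to0$ and $\Psi_s=d\psi(\lambda)=\tau\log d/\log(e+\sigma^2)\to\tau$. Apply Theorem 2 and Proposition 2(ii). ∎

Take $\Delta=0$ and $\tau=1$. The best error available to a network with $o(d)$ first-layer units then tends to $p(1-p)$, the value under independence. The true MMSE can nevertheless tend to zero. With ten times this noise variance, the true MMSE is asymptotically at least $90\%$ of the logistic error, for every law.

**Power-law spectrum.** The gain over (4) is larger when the eigenvalues occupy many scales.

**Corollary 2.** *Let $\Sigma_0=\Sigma_1$ have eigenvalues $1,\frac12,\dots,\frac1d$, and let $\sigma^2=(\log\log d)/(2\tau)$. Then $\inf_{\mathcal P}\mathrm{MMSE}(S|X^\sigma)\to(1-\tau)_+F$.*

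*Proof.* Again $\lambda=\sigma^{-2}\to0$. Comparison with an integral gives

$$
\Psi_s=\frac1{2\sigma^2}\sum_{i\le d}\frac1{i\log(e+\sigma^2i)}=\frac{\log\log(\sigma^2d)-\log\log\sigma^2+O(1)}{2\sigma^2}\to\tau .
$$

Apply Theorem 2. ∎

For this spectrum, (4) justifies a linear red team only when $\sigma^2\gg\log d$. Theorem 3 shows that $\sigma^2\gg\log\log d$ is necessary and sufficient.

**Bounded higher moments.** The laws in the proof of Theorem 2 have large higher moments. Bounding a fixed higher moment lowers the critical variance by only a constant factor, and it makes the transition abrupt.

**Theorem 4.** *Fix an even integer $m\ge4$. Let $\Sigma_0=\Sigma_1=I$ and $\sigma^2=d/(m\tau\log d)$. Let $\mathcal P_m$ consist of the laws in $\mathcal P$ such that*

$$
\mathbb E[\langle u,X-\mu_s\rangle^m\,|\,S=s]\le\mathbb E\zeta^m
$$

*for both classes and all unit vectors $u$. Then*

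$$
\inf_{\mathcal P_m}\mathrm{MMSE}(S|X^\sigma)\to\begin{cases}F,&\tau<1,\\0,&\tau>1.\end{cases}
$$

*Proof sketch.* The moment conditions force $\|X-\mu_S\|^2\approx d$. They also allow the likelihood ratio to be capped near $d^{m/2}$ instead of $d$. The matching examples are dual BCH codes, which have $O(d^{m/2})$ codewords. See Appendix D.

## VI. Concluding Remarks

Given the class means and covariances, the worst case of the Gaussian mechanism has a simple description once each eigenvalue is small relative to the noise. A fraction $\min\{1,\Psi_s\}$ of class $s$ is exposed completely, and the remaining records reveal only their noisy class mean. A linear red team measures the leakage through the means and misses the exposed records. Since $\Psi_s$ depends only on the spectrum, the correction can be computed without fitting a richer model. The exact worst case when a few eigenvalues remain comparable to $\sigma^2$ is left open, as is the true order of the error term in (1).

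## References

[1] M. Welfert, N. Stromberg, M. Diaz, and L. Sankar, "Lower bounds on the MMSE of adversarially inferring sensitive features," arXiv:2505.09004, 2025.

[2] M. Diaz, P. Kairouz, and L. Sankar, "Lower bounds for the MMSE via neural network estimation and their applications to privacy," arXiv:2108.12851, 2021.

[3] H. Wang, L. Vo, F. P. Calmon, M. Médard, K. R. Duffy, and M. Varia, "Privacy with estimation guarantees," arXiv:1710.00447, 2017.

[4] H. Xiao and S. Devadas, "PAC privacy: Automatic privacy measurement and control of data processing," arXiv:2210.03458, 2022.

[5] S. Hwang, Y. Li, and K. Maeng, "Spectrum-aware bounds on invertibility for privacy-enhancing instance encoding," arXiv:2608.23382, 2026.

[6] M. Cairney-Leeming, S. Bombari, and M. Mondelli, "A sharp transition in data reconstruction under differential privacy," arXiv:2609.37344, 2026.

[7] H.-B. Chen and J. Niles-Weed, "Asymptotics of smoothed Wasserstein distances," arXiv:2005.00738, 2020.

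[8] G. Lanckriet, L. El Ghaoui, C. Bhattacharyya, and M. I. Jordan, "A robust minimax approach to classification," *J. Mach. Learn. Res.*, vol. 3, 2002.

[9] L. Bazzi, "On the covering radius of small codes versus dual distance," arXiv:1707.06628, 2017.

[10] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[11] B. Derrida, "A generalization of the random energy model which includes correlations between energies," *J. Physique Lett.*, vol. 46, 1985.

[12] Y. Polyanskiy and S. Verdú, "Empirical distribution of good channel codes with nonvanishing error probability," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[13] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Minimum energy to send $k$ bits through the Gaussian channel with and without feedback," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[14] S. Verdú, "Spectral efficiency in the wideband regime," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

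[15] Y. S. Chow, "A martingale inequality and the law of large numbers," *Proc. Amer. Math. Soc.*, vol. 11, 1960.

[16] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[17] N. Alon, L. Babai, and A. Itai, "A fast and simple randomized parallel algorithm for the maximal independent set problem," *J. Algorithms*, vol. 7, 1986.

## Appendix

### A. Proof of Proposition 1

We use two standard inequalities.

* *Chow's inequality* [15]. If $U_0=0,U_1,\dots,U_n$ is a nonnegative submartingale and $0<c_1\le\dots\le c_n$, then $\mathbb P(U_j\ge c_j\text{ for some }j)\le\sum_j\mathbb E[U_j-U_{j-1}]/c_j$.
* *The Gaussian Poincaré inequality* [16]. If $f$ is Lipschitz, then $\operatorname{Var}f(Z)\le\mathbb E\|\nabla f(Z)\|^2$.

**Construction.** Rotate so that the covariance of $W$ is diagonal. Coordinates of zero variance can be ignored, and if $W=0$ we take $K=1$. Partition the other coordinates into the possibly empty blocks

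$$
B_j=\{i:e^{-j-1}<\lambda_i\le e^{-j}\},\qquad \lfloor L\rfloor\le j\le J .
$$

In this proof, $x_j$ denotes the part of a vector $x$ in block $B_j$. Put $T_j=e^j/j^3$ and $c_j=\log T_j-1$. Since $j\ge10$, the $c_j$ are positive and increasing. Define

$$
M_j(x,z)=\exp\sum_{k\le j}\Big(\langle x_k,z_k\rangle-\tfrac12\|x_k\|^2\Big),\qquad M=M_J=\frac{\varphi(z-x)}{\varphi(z)},
$$

and

$$
G(x,z)=\min\Big\{M,\ \min_j\frac{T_jM}{M_j}\Big\},\qquad K(z)=\mathbb EG(W,z).
$$

Since $0<G\le M$, the function $K$ is positive and $K\varphi$ is at most the density of $W+Z$.

Set $\widetilde\Psi=\sum_j\mathbb E\|W_j\|^2/(2c_j)$. For $i\in B_j$ we have $\log(e+1/\lambda_i)\le j+2$. Since $c_j=j-3\log j-1$,

$$
\widetilde\Psi\le\Big(1+C\frac{\log L}{L}\Big)\Psi. \tag{8}
$$

**The mean.** Let $E$ be the event that $M_j\ge T_j$ for some $j$. Outside $E$ we have $G=M$.

Fix $x$ and let $z\sim\mathcal N(x,I)$, which is the law with density $M\varphi$. As the blocks of $z$ are revealed, $1/M_j$ is a martingale with mean one, and $\log M_j$ has independent increments with means $\|x_j\|^2/2$. Hence

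$$
U_j=\log M_j+1/M_j-1
$$

is a nonnegative submartingale that starts from zero and has mean increments $\|x_j\|^2/2$. If $M_j\ge T_j$, then $U_j\ge c_j$. Apply Chow's inequality and average over $x$. With $(x,z)=(W,Z)$, this gives

$$
\mathbb E[M\mathbf 1_E]\le\widetilde\Psi. \tag{9}
$$

Thus $\mathbb EK(Z)\ge\mathbb E[M\mathbf 1_{E^c}]\ge1-\widetilde\Psi$. Together with (8), this proves the first inequality in (5).

**The variance.** The function $\log G(x,\cdot)$ is a minimum of finitely many affine functions with slopes of norm at most $\|x\|$. Also $G\le T_J$. Hence $G(x,\cdot)$ is $T_J\|x\|$-Lipschitz. It follows that $K$ is Lipschitz and that weak derivatives commute with the expectations below.

Let $k^*=0$ if $G=M$. Otherwise, let $k^*$ be the smallest index attaining the inner minimum in $G$. For almost every $z$, the gradient in block $j$ is

$$
\nabla_jG=x_j\,G\,\mathbf 1\{k^*<j\}.
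$$

Let $\mathcal F_j$ be generated by the blocks $Z_k$ with $k\le j$, and put

$$
K_j=\mathbb E[K(Z)|\mathcal F_j],\qquad g_j(x)=\mathbb E\big[G(x,Z)\mathbf 1\{k^*<j\}\,\big|\,\mathcal F_j\big].
$$

Since $\mathbb EW_j=0$, we have $\nabla_jK_j=\mathbb E_W[W_j(g_j(W)-1)]$. Every unit projection of $W_j$ has variance at most $e^{-j}$. By Cauchy–Schwarz,

$$
\|\nabla_jK_j\|^2\le e^{-j}\,\mathbb E_W(g_j(W)-1)^2 .
$$

Orthogonality of martingale differences and the Poincaré inequality in each block now give

$$
\operatorname{Var}K(Z)=\sum_j\mathbb E\operatorname{Var}(K_j|\mathcal F_{j-1})\le\sum_je^{-j}\,\mathbb E(g_j-1)^2. \tag{10}
$$

It remains to bound the last expectation. Taking conditional expectations in $G\le M$ and $G\le T_jM/M_j$ shows that

$$
0\le g_j\le m_j:=\min\{M_j,T_j\}.
$$

Consequently $(g_j-1)^2\le(m_j-1)^2+2(m_j-g_j)$. Outside $E$ we have $G\mathbf 1\{k^*<j\}=M$, so (9) gives

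$$
\mathbb E(m_j-g_j)\le\mathbb E\big[M-G\mathbf 1\{k^*<j\}\big]\le\widetilde\Psi .
$$

Next let $H(u)=u\log u-u+1$. The ratio

$$
\frac{H(u)}{(u-1)^2}=\int_0^1\frac{1-t}{1+t(u-1)}\,dt
$$

is decreasing in $u$, and its value at $T_j$ is at least $c_j/T_j$. Since $H$ increases on $[1,\infty)$, we get $(m_j-1)^2\le(T_j/c_j)H(M_j)$. For fixed $x$, we have $\mathbb EH(M_j(x,Z))=\frac12\sum_{k\le j}\|x_k\|^2$. Because $c_k\le c_j$ for $k\le j$,

$$
\mathbb E(m_j-1)^2\le T_j\sum_{k\le j}\frac{\mathbb E\|W_k\|^2}{2c_j}\le T_j\widetilde\Psi .
$$

Substituting these bounds into (10) and using (8),

$$
\operatorname{Var}K(Z)\le\widetilde\Psi\sum_{j\ge\lfloor L\rfloor}\big(j^{-3}+2e^{-j}\big)\le\frac{C\Psi}{L^2}. \qquad ∎
$$

### B. Proof of Theorem 2

Theorem 1 gives one direction. For the other, Remark 1 allows us to use covariances dominated by $\Sigma_s$. Put $w=L^{1/10}$ and $R=L^{3/10}$.

**One class.** Fix $s$ and omit it from the notation. Let $\lambda_i$ be the positive eigenvalues of $\Sigma$, with orthonormal eigenvectors $u_i$. Put

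$$
L_i=\log(e+1/\lambda_i)\ge L,\qquad t_i=\sqrt{2L_i}+1 .
$$

Since each $\psi(\lambda_i)\le\lambda$, there is an index set $\mathcal I$ with

$$
\min\{1,\Psi\}-\lambda\le\sum_{i\in\mathcal I}\psi(\lambda_i)\le\min\{1,\Psi\}.
$$

For $i\in\mathcal I$, let $\pi_i=\lambda_i/(t_i+2w+R)^2$, and put $q=\sum_{i\in\mathcal I}\pi_i$. As $R/\sqrt L=L^{-1/5}$, we have $(1-CL^{-1/5})\psi(\lambda_i)\le\pi_i\le\psi(\lambda_i)$. Therefore

$$
\min\{1,\Psi\}-CL^{-1/5}\le q\le\min\{1,\Psi\}. \tag{11}
$$

For an offset $U\in[2w,2w+R]$, let $V=(t_i+U)u_i$ with probability $\pi_i$, and let $V=0$ otherwise. Then

$$
\mathbb EVV^{\mathsf T}\preceq\Sigma,\qquad \|\mathbb EV\|^2=\sum_{i\in\mathcal I}\pi_i^2(t_i+U)^2\le\lambda .
$$

Thus $\mu+V-\mathbb EV$ is an admissible class law. After noise is added, it is within total variation $\sqrt\lambda$ of the law $\nu$ of $\mu+V+Z$. Since $\sqrt\lambda\le CL^{-1/5}$, it suffices to work with $\nu$.

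Let $A$ be the set of points $y$ with the following two properties:

* exactly one $i\in\mathcal I$ satisfies $\langle y-\mu,u_i\rangle>t_i$;
* for that $i$, $|\langle y-\mu,u_i\rangle-t_i-U|\le w$.

Given $V=(t_i+U)u_i$, the point $\mu+V+Z$ lies in $A$ unless $|\langle Z,u_i\rangle|>w$ or $\langle Z,u_k\rangle>t_k$ for some other $k\in\mathcal I$. Using $e^{-L_k}\le\lambda_k=2L_k\psi(\lambda_k)$, the probability of this failure is at most

$$
w^{-2}+\sum_{k\in\mathcal I}e^{-t_k^2/2}\le L^{-1/5}+\sum_{k\in\mathcal I}\psi(\lambda_k)\,2L_ke^{-\sqrt{2L_k}}\le CL^{-1/5}. \tag{12}
$$

**Separating the classes.** Carry out this construction for both classes, with independent uniform offsets $U_0,U_1$. The first property defining $A_s$ does not involve $U_s$. Hence each fixed $y$ lies in $A_s$ with probability at most $2w/R$. The law $\nu_{1-s}$ does not depend on $U_s$. Averaging over the offsets therefore shows that some choice of them satisfies

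$$
\nu_1(A_0)+\nu_0(A_1)\le4w/R=4L^{-1/5}. \tag{13}
$$

**The predictor.** Let $h^\circ$ attain (3) for the masses $a_s=p_s(1-q_s)$. Define $h=0$ on $A_0$, $h=1$ on $A_1\setminus A_0$, and $h=h^\circ$ elsewhere. In class $s$,

$$
(s-h(Y))^2\le\mathbf 1\{Y\in A_{1-s}\}+\mathbf 1\{V\ne0,\ Y\notin A_s\}+\mathbf 1\{V=0\}\,(s-h^\circ(Y))^2 .
$$

By (12) and (13), the risk of $h$ is at most $F_\Delta(p_0(1-q_0),p_1(1-q_1))+CL^{-1/5}$. The theorem follows from (11) and the Lipschitz property of $F_\Delta$. ∎

### C. Proof of Theorem 3

**Part (i).** Suppose first that some $\lambda_{s,i}>\lambda_*$. The constant predictor $1-s$ is a limit of members of $\mathcal H$ and has risk $p_s$. Since $\psi$ is increasing, $\epsilon_A\le p_s\le p_s\Psi_s/\psi(\lambda_*)$. It therefore suffices to prove the second inequality.

Take $K_s,a_s,v_s$ as in the proof of Theorem 1. Let $f_s$ be $p_s$ times the density of $Y$ given $S=s$, and put

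$$
g_s(y)=p_sK_s(y-\mu_s)\varphi(y-\mu_s),\qquad b_s=f_s-g_s\ge0,\qquad g_s^*(y)=p_sa_s\varphi(y-\mu_s).
$$

The predictor $h_0=g_1^*/(g_0^*+g_1^*)$ belongs to $\mathcal H$. At each point $y$, define

$$
Q(u,v)=\frac{((1-h_0)v-h_0u)^2}{u+v},\qquad u,v\ge0,
$$

with $Q(0,0)=0$. Then $\|\eta-h_0\|_2^2=\int Q(f_0,f_1)$. The function $Q$ is subadditive by Cauchy–Schwarz, so

$$
Q(f_0,f_1)\le Q(g_0,g_1)+h_0^2b_0+(1-h_0)^2b_1 .
$$

Factor the numerator of $Q(g_0,g_1)$ as a difference of squares, and apply Cauchy–Schwarz twice. Using $(1-h_0)g_1^*=h_0g_0^*$ in the second step, we get

$$
Q(g_0,g_1)\le\Big(\sqrt{(1-h_0)g_1}-\sqrt{h_0g_0}\Big)^2\le\sum_s\big(\sqrt{g_s}-\sqrt{g_s^*}\big)^2 .
$$

The integral of the $s$th term is

$$
p_s\,\mathbb E\big(\sqrt{K_s(Z)}-\sqrt{a_s}\big)^2\le p_s\min\{v_s/a_s,\sqrt{v_s}\}.
$$

If $a_s\ge1/2$, then $v_s/a_s\le C\Psi_s/L^2$. If $a_s<1/2$, then (5) bounds $\Psi_s$ below by a universal constant, and so $\sqrt{v_s}\le C\Psi_s/L$. In both cases,

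$$
\epsilon_A\le\|\eta-h_0\|_2^2\le\sum_s\int(s-h_0)^2b_s+\frac CL\sum_sp_s\Psi_s. \tag{14}
$$

Since $\int b_s=p_s(1-a_s)$, the claim follows from (5).

**Part (ii).** By symmetry assume $\Psi_0\ge\Psi_1$ and $\Psi_0>0$. By Remark 1, we may take class 1 to be a point mass at $\mu_1$. If $\Psi_0>1$, we may also scale $\Sigma_0$ down until $\Psi_0=1$. It remains to construct a law with $\epsilon_A\ge c\Psi_0$.

Let $(\lambda_i,u_i)$ be the eigenpairs of $\Sigma_0$ with $\lambda_i>0$. For a constant $B\ge2D+8$ to be chosen, put

$$
L_i=\log(e+1/\lambda_i),\qquad r_i=B\sqrt{L_i},\qquad \pi_i=\lambda_i/r_i^2 .
$$

In class 0 let $X=\mu_0+V$, where $V=\pm r_iu_i$ with probability $\pi_i/2$ each, and $V=0$ otherwise. The covariance is $\Sigma_0$, and $q:=\mathbb P(V\ne0)=2\Psi_0/B^2\le1/2$. If $\nu_0$ denotes the density of $\mu_0+V+Z$, the posterior odds are

$$
\frac{\eta(y)}{1-\eta(y)}=\frac{p_1\varphi(y-\mu_1)}{p_0\nu_0(y)} .
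$$

*The center.* Condition on $S=0$ and $V=0$. The ratio $\nu_0(Y)/\varphi(Z)$ has mean one, so it is at most $10$ with probability at least $0.9$. The ratio $\varphi(Y-\mu_1)/\varphi(Z)$ is distributed as $e^{\Delta\zeta-\Delta^2/2}$, so it is at least $e^{-D-D^2/2}$ with probability at least $0.84$. Hence there is $\beta=\beta(p,D)>0$ such that $\eta(Y)\ge2\beta$ with probability at least $0.74$.

*The distant atoms.* Condition on $S=0$ and $V=\pm r_iu_i$. Then $\rho:=\|\mu_0+V-\mu_1\|\ge r_i/2\ge4$. We have $\nu_0(Y)\ge\pi_i\varphi(Z)/2$, and $\varphi(Y-\mu_1)/\varphi(Z)$ is distributed as $e^{\rho\zeta-\rho^2/2}$. With probability at least $0.84$, the odds are therefore at most

$$
\frac{2p_1}{p_0\pi_i}e^{\rho-\rho^2/2}\le\frac{2p_1}{p_0}B^2L_i\,e^{L_i-B^2L_i/16}.
$$

Choose $B=B(p,D)$ so that this is at most $\beta/2$ for all $L_i\ge1$. Then $\eta(Y)\le\beta/2$ with probability at least $0.84$.

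*No logistic model fits both.* Let $h\in\mathcal H$. In class 0, the vector $Y-\mu_0$ is symmetric both given $V=0$ and given $V\ne0$. Under either conditioning, each of the events $h(Y)\le h(\mu_0)$ and $h(Y)\ge h(\mu_0)$ has probability at least $1/2$.

If $h(\mu_0)\le\beta$, then $\eta(Y)-h(Y)\ge\beta$ with probability at least $0.24$ given $V=0$. Otherwise, $h(Y)-\eta(Y)\ge\beta/2$ with probability at least $0.34$ given $V\ne0$. Thus

$$
\|\eta-h\|_2^2\ge p_0\beta^2\min\{0.12,\ 0.08q\}\ge c\Psi_0 .
$$

**Part (iii).** After rescaling, $\Delta=O(1/\sigma)$ and each positive $\lambda_{s,i}$ is a constant multiple of $\sigma^{-2}$. Hence $\Psi_s=(1+o(1))\sum_i\lambda_{s,i}/(4\log\sigma)$. The case $\Sigma_0=\Sigma_1=0$ is trivial. In all other cases, the claim is equivalent to

$$
\sup_{\mathcal P}\epsilon_A=(1+o(1))\sum_sp_s(s-p)^2\Psi_s. \tag{15}
$$

*Upper bound.* Put $\delta=\mu_1-\mu_0$. Given $S=s$, the logit of $h_0(Y)$ is

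$$
\log\frac{p_1a_1}{p_0a_0}+\Big(s-\frac12\Big)\Delta^2+\langle\delta,X-\mu_s\rangle+\langle\delta,Z\rangle, \tag{16}
$$

where $a_s=1-O(\sigma^{-2})$. The third term has second moment $O(\sigma^{-4})$, and the last has fourth moment $O(\sigma^{-4})$. For each fixed $\xi>0$, it follows that $\mathbb P(|h_0(Y)-p|>\xi)=O(\sigma^{-4})$, uniformly over $\mathcal P$. Since $b_s\le f_s$,

$$
\int(s-h_0)^2b_s\le(|s-p|+\xi)^2p_s(1-a_s)+O(\sigma^{-4}).
$$

Substitute this into (14), use (5), and let $\sigma\to\infty$ and then $\xi\to0$.

*Lower bound.* Fix $\xi>0$ and put $r_s=2(1+(s+1)\xi)\sqrt{\log\sigma}$. Let $u_{s,i}$ be orthonormal eigenvectors of $\Sigma_s$. In class $s$ let $X=\mu_s+V$, where $V=\pm r_su_{s,i}$ with probability $\lambda_{s,i}/(2r_s^2)$ each, and $V=0$ otherwise. For large $\sigma$ this defines a law in $\mathcal P$, and

$$
q_s:=\mathbb P(V\ne0|S=s)\ge(1-o(1))(1+2\xi)^{-2}\Psi_s .
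$$

Condition on $S=s$ and on a nonzero value of $V$. The posterior odds against $s$ are bounded by a sum over the at most $2d+1$ atoms of the other class. An atom at distance $\rho$ from $X$ contributes its mass, divided by the mass of the true atom, times a variable distributed as $e^{\rho\zeta-\rho^2/2}$. There are two kinds of terms.

* For the central atom, the mass ratio is $O(\sigma^2\log\sigma)$ and $\rho=r_s+o(1)$, while $e^{-r_s^2/2}\le\sigma^{-2(1+\xi)^2}$.
* For every other atom, the mass ratio is $O(1)$ and $\rho\ge r_1-r_0-\Delta\to\infty$.

All terms tend to zero in probability. Hence $\eta(Y)\to s$ in probability, given $S=s$ and $V\ne0$.

Now choose $h(y)=\mathrm{sig}(b+\langle a,y-\mu_0\rangle)$ with $\|\eta-h\|_2^2\le\epsilon_A+\sigma^{-4}$. By (14), $\|h-h_0\|_2^2=O(\sigma^{-2})$. By (16), $\mathbb E(h_0(\mu_0+Z)-p)^2=O(\sigma^{-2})$. The law of $Y$ dominates $\frac{p_0}2\mathcal N(\mu_0,I)$ for large $\sigma$, so

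$$
\mathbb E\big(\mathrm{sig}(b+\|a\|\zeta)-p\big)^2=O(\sigma^{-2}).
$$

There are therefore points $z_+\in[1,2]$ and $z_-\in[-2,-1]$ at which $\mathrm{sig}(b+\|a\|z_\pm)=p+O(1/\sigma)$. Inverting the sigmoid and subtracting gives $\|a\|=O(1/\sigma)$ and $\mathrm{sig}(b)\to p$. As $r_s=O(\sqrt{\log\sigma})$, we conclude that $h(Y)\to p$ in probability, given $S=s$ and $V\ne0$. Thus

$$
\epsilon_A+\sigma^{-4}\ge\sum_sp_sq_s\big((s-p)^2-o(1)\big).
$$

Letting $\sigma\to\infty$ and then $\xi\to0$ completes the proof of (15). ∎

### D. Proof of Theorem 4

**The case $\tau<1$.** All estimates below are uniform over $\mathcal P_m$. Let $W$ have the rescaled law of $X-\mu_s$ given $S=s$, and let it be independent of $Z$ and $\zeta$. Then $\mathbb E\|\sigma W\|^2=d$. Conditioning first on $W$ and then on $Z$ gives

$$
\mathbb E\zeta^m\cdot\mathbb E\|\sigma W\|^m=\mathbb E\langle Z,\sigma W\rangle^m\le\mathbb E\zeta^m\cdot\mathbb E\|Z\|^m .
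$$

Since $\mathbb E\|Z\|^m=(1+o(1))d^{m/2}$ and $m\ge4$, Jensen's inequality gives $\mathbb E\|\sigma W\|^4\le(1+o(1))d^2$. Hence $\|W\|^2/(m\tau\log d)\to1$ in probability.

Choose $\tau<\tau'<1$ and put $T=d^{m\tau'/2}$. With $M(x,z)=\varphi(z-x)/\varphi(z)$, define

$$
K(z)=\mathbb E\min\{M(W,z),T\}.
$$

This function is bounded and Lipschitz, and $K\varphi$ is at most the density of $W+Z$. A change of measure gives

$$
1\ge\mathbb EK(Z)\ge\mathbb E[M\mathbf 1\{M\le T\}]=\mathbb P\big(\tfrac12\|W\|^2+\|W\|\zeta\le\log T\big)\to1 .
$$

Almost everywhere, $\nabla K=\mathbb E_W[WM\mathbf 1\{M<T\}]$. Put $m'=m/(m-1)$ and $\kappa=(\mathbb E\zeta^m)^{1/m}$. Hölder's inequality in each direction gives

$$
\|\nabla K\|\le\frac\kappa\sigma\big(\mathbb E_W[M^{m'}\mathbf 1\{M<T\}]\big)^{1/m'}\le\frac\kappa\sigma\,T^{1/m}K^{1/m'} .
$$

Since $K^{2/m'}\le1+K^2$, the Poincaré inequality yields

$$
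\operatorname{Var}K(Z)\le\frac{\kappa^2T^{2/m}}{\sigma^2}\big(2+\operatorname{Var}K(Z)\big).
$$

Here $T^{2/m}/\sigma^2=m\tau d^{\tau'-1}\log d\to0$, so $\operatorname{Var}K(Z)\to0$. Applying (6) to both classes gives $\mathrm{MMSE}(S|X^\sigma)\ge F-o(1)$. Proposition 2(i) gives the reverse inequality.

**The case $\tau>1$.** We use the dual BCH construction [17]. For even $m$ and all large $d$, it provides a set $\mathcal C\subseteq\{-1,1\}^d$ of size at most $(2d)^{m/2}$ such that any $m$ coordinates of a uniform element $V\in\mathcal C$ are independent fair signs.

Let $\omega\in\{-1,1\}^d$, and let $\omega\circ V$ denote the coordinatewise product. Its moments up to order $m$ agree with those of independent fair signs. It therefore has mean zero, covariance $I$, and $m$th moment at most $\mathbb E\zeta^m$ in each unit direction. In rescaled coordinates, take

$$
X=\mu_0+(\omega\circ V)/\sigma\ \text{ in class }0,\qquad X=\mu_1+V/\sigma\ \text{ in class }1 .
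$$

This law belongs to $\mathcal P_m$ for every $\omega$.

Choose $1<\tau'<\tau$ and define

$$
A_\omega=\Big\{y:\ \max_{v\in\mathcal C}\frac{\langle y-\mu_0,\omega\circ v\rangle}{\sqrt d}>\sqrt{m\tau'\log d}\Big\}.
$$

In class 0, the term with $v=V$ is distributed as $\sqrt{m\tau\log d}+\zeta$. Hence $\mathbb P(Y\in A_\omega|S=0)\to1$, uniformly in $\omega$.

In class 1, the law of $Y$ does not depend on $\omega$, and $\|Y-\mu_0\|^2/d\to1$ in probability. Fix $1<\gamma<\tau'$. For uniformly random $\omega$ and any $y$ with $\|y-\mu_0\|^2\le\gamma d$, Hoeffding's inequality and a union bound give

$$
\mathbb P_\omega(y\in A_\omega)\le(2d)^{m/2}\exp\Big(-\frac{m\tau'\log d}{2\gamma}\Big)\to0 .
$$

We can therefore choose $\omega$ for each $d$ so that $\mathbb P(Y\in A_\omega|S=1)\to0$. The predictor $\mathbf 1\{Y\notin A_\omega\}$ then has vanishing mean-squared error. ∎
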